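# A Short Proof of Strong Convergence for Weak Bregman Relatively Nonexpansive Mappings in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chen, Wan, Yuan, and Zheng (2011) that a Mann-type projection algorithm with errors converges strongly to a fixed point of a weak Bregman relatively nonexpansive mapping in a reflexive Banach space. The limit is chosen first, by weak compactness, and three inequalities finish the proof. The underlying real-valued Legendre function need only be totally convex on bounded sets; the original hypotheses of boundedness and uniform Fréchet differentiability are not used. The errors must tend to zero and keep the iterates in the domain of the mapping. We also correct a misprint in the initial set, which matters only when the first error is nonzero. The same argument covers the Halpern-type algorithm.

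## 1. Introduction

In what follows, $E$ is a real reflexive Banach space, $E^*$ is its dual, and $\langle\cdot,\cdot\rangle$ is the pairing between them. Arrows denote norm convergence. The set $C\subset E$ is nonempty, closed, and convex, and $F(T)$ is the fixed point set of a mapping $T:C\to E$.

Nakajo and Takahashi [1] made the Mann iteration strongly convergent in Hilbert space by adding a projection step. Matsushita and Takahashi [2] carried the method to Banach spaces, and Halpern-type versions are due to Martinez-Yanes and Xu [3] and to Qin and Su [4]. Takahashi, Takeuchi, and Kubota [5] used metric projections onto nested sets:

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
C_{n+1}&=\{z\in C_n:\|z-y_n\|\le\|z-x_n\|\},\\
x_{n+1}&=P_{C_{n+1}}x_0 .
\end{aligned}
\tag{1.1}
$$

Reich and Sabach [6] studied projection algorithms with errors in which the squared norm is replaced by Brègman's distance $D_f$ [7].

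Chen, Wan, Yuan, and Zheng [8, Theorem 3.1] proved strong convergence of such an algorithm, (3.1) below, for weak Bregman relatively nonexpansive mappings. They assume that $f:E\to\mathbb R$ is Legendre and that, on bounded sets, it is bounded, uniformly Fréchet differentiable, and totally convex. Their proof shows that the iterates are Cauchy, transfers a series of residual estimates to $E^*$ and back, and identifies the limit through a separate convergence lemma. The Cauchy argument and the two-way transfer also appear in Uba's recent proof for a related algorithm [9, Theorem 4.4].

The shortest related proofs known to us concern more special settings.

- Kimura and Takahashi [10] treat the squared norm. They obtain the limit from a theorem on projections onto Mosco convergent sets and insert it into the inequality defining the sets. To undo the Mann average, they use a Fréchet differentiable norm with the Kadec–Klee property.
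- Bauschke, Chen, and Wang [11, Theorem 4.3] treat Bregman distances in finite dimensions by a Cauchy argument. They take $y_n=Tx_n$, so there is no average to undo.

For the squared norm and a different hybrid algorithm, Zhou and Gao [12] already dispense with Fréchet differentiability.

We borrow from [10] the idea of testing the defining inequality at the limit (see also [11, Lemma 3.5]), and the observation that the parameters need to be controlled only along a subsequence. Two further steps shorten the proof.

1. We choose a point $w$ in a nested family of weakly compact sets before proving any convergence. The definition of the algorithm then gives $D_f(w,x_n)\to0$ at once. No Cauchy argument or Mosco convergence theorem is needed.
2. We undo the Mann average by using quasi-nonexpansiveness a second time, in (3.5). Gradients then have to be tested against only one fixed vector. No norm continuity of $\nabla f$ or $\nabla f^*$ is needed, and no auxiliary sequence has to be shown bounded.

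We have not seen the second step in earlier work. Beyond the basic properties of Legendre functions stated below, we use only textbook facts on convex functions and weak compactness.

## 2. Preliminaries

Let $f:E\to\mathbb R$ be convex and lower semicontinuous, hence continuous, with Fenchel conjugate $f^*$. We assume that $f$ is Legendre in the sense of [13]. We use only the following consequences [13, Section 5]: $f$ is strictly convex and Gâteaux differentiable, and $\nabla f$ is a bijection of $E$ onto the convex set $\operatorname{int}\operatorname{dom}f^*$, with inverse $\nabla f^*$. In particular, $\nabla f^*$ can be applied to any convex combination of gradients of $f$.

**Definition 2.1** (see [7, 14]). The *Bregman distance* is

$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

It is nonnegative and vanishes only for $y=x$. The function $f$ is *totally convex on bounded sets* if

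$$\nu_f(B,t):=\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}>0$$

for every nonempty bounded $B\subset E$ and every $t>0$. We assume this for the rest of the section.

**Remark 2.2.** Expanding the definition gives the usual three and four point identities:

$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle, \tag{2.1}$$

$$D_f(z,v)-D_f(z,u)=D_f(p,v)-D_f(p,u)+\langle\nabla f(v)-\nabla f(u),p-z\rangle. \tag{2.2}$$

By (2.2), the set $\{z:D_f(z,v)\le D_f(z,u)\}$ is closed and convex. If $\nabla f(y)=\sum_i\lambda_i\nabla f(v_i)$ is a finite convex combination, then averaging (2.1) over $x=v_i$ cancels the last term, so

$$D_f(z,y)\le\sum_i\lambda_iD_f(z,v_i). \tag{2.3}$$

**Definition 2.3** (see [8]). A mapping $T:C\to E$ with $F(T)\ne\emptyset$ is *weak Bregman relatively nonexpansive* if

- (T1) $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$;
- (T2) $w\in F(T)$ whenever $v_n\in C$, $v_n\to w$, and $v_n-Tv_n\to0$.

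The set $F(T)$ is then closed and convex, because

$$F(T)=\bigcap_{x\in C}\{z\in C:D_f(z,Tx)\le D_f(z,x)\}.$$

One inclusion is (T1), and the other follows by taking $x=z$ (compare [15, Proposition 3.3]).

The next two lemmas collect elementary facts of a standard kind (compare [14, 16]). We prove them in full.

**Lemma 2.4.** *Let $x_0\in E$. The sublevel sets of $g=D_f(\cdot,x_0)$ are weakly compact. On each nonempty closed convex set $K$, the function $g$ has a unique minimizer $\hat x=\operatorname{proj}^f_K(x_0)$, the Bregman projection, and*

$$\langle\nabla f(x_0)-\nabla f(\hat x),z-\hat x\rangle\le0\qquad(z\in K). \tag{2.4}$$

*Proof.* Since $g$ is convex and $g(x_0)=0$, we have $g(z)\ge\nu_f(\{x_0\},1)\|z-x_0\|$ whenever $\|z-x_0\|\ge1$. The sublevel sets are thus bounded, closed, and convex, hence weakly compact. So a minimizer exists, and it is unique by strict convexity. Inequality (2.4) says that the derivative of $g$ at $\hat x$ in the direction $z-\hat x$ is nonnegative. ∎

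**Lemma 2.5.** *Let $w\in E$ and let $\{v_n\}$ be any sequence in $E$.*

1. *If $v_n\to w$, then $D_f(w,v_n)\to0$ and $\langle\nabla f(v_n),h\rangle\to\langle\nabla f(w),h\rangle$ for each $h\in E$.*
2. *If $D_f(w,v_n)\to0$, then $v_n\to w$.*

*Proof.* (1) By convexity,

$$\langle\nabla f(v_n),h\rangle\le\frac{f(v_n+sh)-f(v_n)}{s}\qquad(h\in E,\ s>0).$$

Taking $s=1$ and $h=v_n-w$ gives $D_f(w,v_n)\le f(w)-2f(v_n)+f(2v_n-w)\to0$. For fixed $h$, letting $n\to\infty$ and then $s\downarrow0$ gives $\limsup_n\langle\nabla f(v_n),h\rangle\le\langle\nabla f(w),h\rangle$. Apply this to $h$ and $-h$.

(2) Let $B$ be the closed ball with center $w$ and radius $\varepsilon>0$. For $v\notin B$, let $v'$ be the point of the segment $[w,v]$ at distance $\varepsilon$ from $w$. Since $w-v'$ is a positive multiple of $v'-v$ and $\nabla f$ is monotone, $\langle\nabla f(v')-\nabla f(v),w-v'\rangle\ge0$. By (2.1),

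$$D_f(w,v)\ge D_f(w,v')\ge\nu_f(B,\varepsilon)>0 .$$

Hence $v_n\in B$ for all large $n$. ∎

## 3. Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex set in a real reflexive Banach space $E$. Suppose that $f:E\to\mathbb R$ is Legendre and totally convex on bounded sets, and that $T:C\to E$ is weak Bregman relatively nonexpansive. Let $\alpha_n,\beta_n\in[0,1]$ satisfy $\limsup_n(1-\alpha_n)\beta_n>0$. Starting from $x_0\in C$ and $C_{-1}=Q_{-1}=C$, put, for $n\ge0$,*

$$
\begin{aligned}
u_n&=x_n+e_n,\\
z_n&=\nabla f^*\big(\beta_n\nabla f(Tu_n)+(1-\beta_n)\nabla f(u_n)\big),\\
y_n&=\nabla f^*\big(\alpha_n\nabla f(u_n)+(1-\alpha_n)\nabla f(z_n)\big),\\
C_n&=\{z\in C_{n-1}\cap Q_{n-1}:D_f(z,y_n)\le D_f(z,u_n)\},\\
Q_n&=\{z\in C_{n-1}\cap Q_{n-1}:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}&=\operatorname{proj}^f_{C_n\cap Q_n}(x_0),
\end{aligned}
\tag{3.1}
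$$

*where the errors satisfy $e_n\to0$ and $u_n\in C$. Then the algorithm is well defined, and both $\{x_n\}$ and $\{y_n\}$ converge strongly to $p=\operatorname{proj}^f_{F(T)}(x_0)$. The same holds if $C_0$ is replaced by any closed convex subset of $C$ containing $p$.*

*Proof.* Write $g=D_f(\cdot,x_0)$, $K_n=C_n\cap Q_n$, and $t_n=(1-\alpha_n)\beta_n$. The formulas for $z_n$ and $y_n$ combine to give

$$\nabla f(y_n)=(1-t_n)\nabla f(u_n)+t_n\nabla f(Tu_n). \tag{3.2}$$

Suppose that $K_{n-1}$ is closed and convex, that $p\in K_{n-1}$, and that $x_n=\operatorname{proj}^f_{K_{n-1}}(x_0)$. This holds for $n=0$. Then $K_n$ is closed and convex by Remark 2.2. Also $p\in C_n$ by (2.3) and (T1) (or by hypothesis, for a replaced $C_0$), and $p\in Q_n$ by (2.4). By induction, the algorithm is well defined.

The sets $K_n$ decrease and contain $p$, so $g(x_n)$ is nondecreasing with a limit $L\le g(p)$. The sets $K_n\cap\{g\le L\}$ are decreasing and weakly compact, and the $n$th one contains $x_{n+1}$. Choose a point $w$ in all of them. We now apply Lemma 2.5 to three inequalities.

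First, $w\in Q_n$ and (2.1) give

$$D_f(w,x_n)\le g(w)-g(x_n)\le L-g(x_n)\to0. \tag{3.3}$$

Thus $x_n\to w$, and so $u_n\to w$.

Second, for $n\geq1$, the membership $w\in C_n$ gives

$$D_f(w,y_n)\le D_f(w,u_n)\to0. \tag{3.4}$$

Thus $y_n\to w$.

Third, along a subsequence on which $t_n$ is bounded away from zero, (2.2), (T1), and (3.2) give

$$
\begin{aligned}
D_f(w,Tu_n)&\le D_f(w,u_n)+\langle\nabla f(Tu_n)-\nabla f(u_n),p-w\rangle\\
&=D_f(w,u_n)+t_n^{-1}\langle\nabla f(y_n)-\nabla f(u_n),p-w\rangle\to0,
\end{aligned}
\tag{3.5}
$$

where the limit comes from Lemma 2.5(1) with $h=p-w$. Thus $Tu_n\to w$ along this subsequence, and $w\in F(T)$ by (T2).

Since $g(w)\le L\le g(p)$ and $p$ is the unique minimizer of $g$ on $F(T)$, we conclude that $w=p$. ∎

**Remark 3.2.** Theorem 3.1 gives [8, Theorem 3.1] without boundedness or uniform Fréchet differentiability of $f$, and with $\limsup$ in place of $\liminf$. Two details of the statement in [8] need comment.

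(i) The condition $x_n+e_n\in C$ is implicit there, since otherwise $T(x_n+e_n)$ is undefined.

(ii) The initial set is printed there as $C_0=\{z\in C:D_f(z,y_0)\le D_f(z,x_0)\}$, with $x_0$ in place of $x_0+e_0$. This agrees with (3.1) when $e_0=0$, but otherwise the printed statement can fail. Take $E=C=\mathbb R$, $f(x)=x^2/2$, $T$ the identity, $x_0=0$, and $e_0=1$. The printed set is $[1/2,\infty)$, whereas $p=0$.

In general, $x_n$ lies in the closed set $C_0$ for $n\ge1$, so $x_n\to p$ forces $p\in C_0$. The last sentence of Theorem 3.1 therefore covers the printed algorithm in every case in which its asserted conclusion is true.

We turn to the Halpern-type algorithm of [8, Theorem 3.5], whose initial set calls for the same correction.

**Theorem 3.3.** *Let $E$, $C$, $f$, and $T$ be as in Theorem 3.1, and let $\alpha_n,\beta_n\in[0,1]$ satisfy $\limsup_n\alpha_n>0$ and $\beta_n\to0$. In (3.1), still with $e_n\to0$ and $u_n\in C$, replace the definitions of $z_n$, $y_n$, and $C_n$ by*

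$$
\begin{aligned}
z_n&=\nabla f^*\big(\beta_n\nabla f(x_0)+(1-\beta_n)\nabla f(Tu_n)\big),\\
y_n&=\nabla f^*\big(\alpha_n\nabla f(z_n)+(1-\alpha_n)\nabla f(u_n)\big),\\
C_n&=\{z\in C_{n-1}\cap Q_{n-1}:D_f(z,y_n)\le(1-\alpha_n\beta_n)D_f(z,u_n)+\alpha_n\beta_nD_f(z,x_0)\}.
\end{aligned}
\tag{3.6}
$$

*Then all the conclusions of Theorem 3.1 hold.*

*Proof.* Put $a_n=\alpha_n\beta_n$ and $t_n=\alpha_n(1-\beta_n)$, so that $a_n\to0$ and $\limsup_nt_n>0$. In place of (3.2) we have the convex combination

$$\nabla f(y_n)=(1-a_n-t_n)\nabla f(u_n)+t_n\nabla f(Tu_n)+a_n\nabla f(x_0).$$

The terms $f(z)$ cancel in the inequality defining $C_n$, so that inequality again defines a closed convex set. It holds at $p$ by (2.3) and (T1). The induction, the choice of $w$, and (3.3) are therefore unchanged, and $x_n,u_n\to w$.

In place of (3.4) we have $D_f(w,y_n)\le D_f(w,u_n)+a_nL\to0$, so $y_n\to w$. With $h=p-w$, Lemma 2.5(1) gives

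$$t_n\langle\nabla f(Tu_n)-\nabla f(u_n),h\rangle=\langle\nabla f(y_n)-\nabla f(u_n),h\rangle-a_n\langle\nabla f(x_0)-\nabla f(u_n),h\rangle\to0 .$$

The first line of (3.5) now yields $Tu_n\to w$ along a subsequence on which $t_n$ is bounded away from zero. As before, $w\in F(T)$ and $w=p$. ∎

A mapping is *Bregman relatively nonexpansive* if it satisfies Definition 2.3 with the hypothesis $v_n\to w$ in (T2) relaxed to weak convergence. Such a mapping satisfies (T2), so we also recover [8, Theorems 3.2 and 3.7], read as in Remark 3.2.

**Corollary 3.4.** *Theorems 3.1 and 3.3 hold, with their other hypotheses unchanged, for Bregman relatively nonexpansive mappings.*

## 4. Conclusions

The main convergence theorem of [8] reduces to one choice by weak compactness and the three inequalities (3.3)–(3.5). Each inequality bounds a Bregman distance from the same point $w$, so one elementary lemma turns all three into norm convergence. The proof never estimates a norm in $E^*$. This is why, for a real-valued Legendre function that is totally convex on bounded sets, neither the Mann-type nor the Halpern-type algorithm needs any further smoothness or boundedness assumption on $f$.
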